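\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{enumerate}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}

\title{Relay: Asymptotically optimal prox-center updates and the round complexity of convex minimization under quadratic growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we determine how fast first-order methods can converge on a convex function that has an $L$-Lipschitz gradient and grows quadratically, with a known constant $\mu$, around a unique minimizer. This is the setting in which Nesterov's method is usually restarted. We count rounds, in each of which the gradient is evaluated at a batch of points. For deterministic methods in unrestricted dimension, the optimal number of rounds that reduces the distance to the minimizer by a factor $\varepsilon$ is
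$(\Lambda+o(1))\sqrt{L/\mu}\,\log(1/\varepsilon)$
as $L/\mu\to\infty$ and $\varepsilon\to0$. Here $\Lambda\approx2.34$ is twice the first maximum of $y\vartheta(y)$, where $\vartheta$ is the Lane--Emden function of index $3$. The corresponding constant under strong convexity is $1$, so quadratic growth is provably the weaker resource.

The upper bound comes from an algorithm, \textsc{relay}, that periodically averages the prox-centers of several accelerated runs. It allows a constraint or a proximal term, and its batch size depends only on how closely $\Lambda$ is to be approached. With one gradient per round, it approaches the constant $1+\sqrt2$. The optimal constant for ordinary sequential methods is thereby determined to within $4\%$, though not exactly.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\ \phi(x):=f(x)+\psi(x),
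\end{equation}
where $f:\R^n\to\R$ is convex with an $L$-Lipschitz gradient, and $\psi$ is a known closed proper convex function, such as the indicator of a $1$-norm ball. In sparse recovery $f$ is an underdetermined least-squares loss, so it is not strongly convex. What one has instead is \textit{quadratic growth} around the minimizer $x^*$:
\begin{equation}\label{eq:QG}
\phi(x)-\phi(x^*)\geq\frac{\mu}{2}\norm{x-x^*}^2\quad\text{for all }x\in\R^n.
\end{equation}
We write $\kappa=L/\mu$.

The standard way to exploit \eqref{eq:QG} is to restart an accelerated method, an idea that goes back to Nemirovski and Nesterov \cite{NN}. Gu, Lim, and Wu \cite{ParNes} applied it to the \textsc{lasso} problem. They obtained a growth inequality from the restricted isometry property, moved the prox-center of Nesterov's method every $K$ steps, and optimized over $K$. With the normalization \eqref{eq:QG} and the usual bound for Nesterov's method, their argument reduces the distance to $x^*$ by a factor $\varepsilon$ in about $2e\sqrt\kappa\log(1/\varepsilon)$ steps; see also \cite{NNG}. The smallest published constant that we know of is $2+\sqrt2$ in place of $2e$, for a heavy ball method of Aujol, Dossal, and Rondepierre \cite{ADR}. For smooth strongly convex functions, the optimal constant is exactly $1$ \cite{DT,ITEM,TMM}.

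The restart period in \cite{ParNes} optimizes one bound for one scheme. This leaves two questions open. What is the best possible way to update the prox-center? And is the gap between quadratic growth and strong convexity real, or does it only reflect the known methods? To our knowledge, the best lower bound under \eqref{eq:QG} has been the one inherited from strongly convex functions.

We answer both questions asymptotically for deterministic methods that work in rounds, each round being a batch of gradient evaluations. Let $\vartheta$ solve the Lane--Emden equation of index $3$ \cite{Chandra},
\begin{equation}\label{eq:LE}
\vartheta''+\frac2y\,\vartheta'+\vartheta^3=0,\qquad\vartheta(0)=1,\quad\vartheta'(0)=0,
\end{equation}
and let $\Lambda$ be twice the value of $y\vartheta(y)$ at its first local maximum in $y>0$. We prove that $2.32<\Lambda<2.37$; numerically, $\Lambda\approx2.341$. Our main result (Corollary~\ref{cor:main}) is that the optimal number of rounds, in unrestricted dimension, is
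\[
(\Lambda+o(1))\,\sqrt\kappa\,\log(1/\varepsilon)\qquad\text{as }\kappa\to\infty,\ \varepsilon\to0.
\]

The lower bound (Theorem~\ref{thm:lower}) holds with $\psi=0$ and for every batch size. In particular, no deterministic first-order method can match the strongly convex rate under \eqref{eq:QG}: for large $\kappa$ it needs more than $2.3$ times as many steps. The upper bound (Theorem~\ref{thm:upper}) holds for every $\psi$. It comes from an algorithm, \textsc{relay} (cf.\ Algorithm~\ref{alg:relay}), whose batch size does not depend on $n$, $\kappa$, or $\varepsilon$.

For methods with one gradient per round, we fall short of the exact constant. We show that it lies between $\Lambda$ and $1+\sqrt2$, which differ by less than $4\%$.

\subsection{Notation and terminology}

The norm $\norm{\cdot}$ is Euclidean, logarithms are natural, and a dot denotes a derivative with respect to $t$. A \textit{method of width $P$} is a deterministic procedure that knows $L$, $\mu$, $\psi$, and a starting point $x_{\rm in}$. In each \textit{round} it chooses at most $P$ points, using all earlier answers, and receives $f$ and $\nabla f$ at those points. The points need not lie in the span of earlier gradients. Ordinary first-order methods have width $1$.

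Let $N_P(\kappa,\varepsilon)$ be the least number of rounds in which some method of width $P$ finds $\hat x$ with $\norm{\hat x-x^*}\leq\varepsilon\norm{x_{\rm in}-x^*}$, for every $n$ and every problem \eqref{eq:problem}--\eqref{eq:QG} with $L/\mu=\kappa$.

\subsection{Organization of the paper}

Section~\ref{sec:relay} describes \textsc{relay}. Section~\ref{sec:opt} contains the proofs of its linear convergence and of the matching lower bound. Section~\ref{sec:lasso} applies the algorithm to the \textsc{lasso} problem, and Section~\ref{sec:other} compares it with other methods.

\section{RELAY}\label{sec:relay}

Inequality \eqref{eq:QG} says most about $x^*$ at a point that has a small objective value but lags far behind the prox-center. An accelerated run that slows down produces such a point, at the price of making little further progress. We therefore keep several runs alive. A leading run proceeds at constant speed and is copied every $K$ steps. Each copy gradually slows down and is eventually dropped, and the runs share their progress by averaging their prox-centers.

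\subsection{A single run}

A run is specified by a \textit{speed} $\lambda>0$, a \textit{duration} $\Delta>0$, and positive \textit{initial weights} $A(0),B(0),C(0)$. For $0\leq t\leq\Delta$, put
\begin{equation}\label{eq:weights}
\begin{gathered}
A(t)=e^{\lambda t}A(0),\qquad B(t)=e^{2\lambda t}B(0),\qquad C(t)=C(0)+B(t)-B(0),\\
r(t)=\frac{C(t)}{\lambda^2A(t)}.
\end{gathered}
\end{equation}
We call these data \textit{regular} if $B(t)<A(t)$ and $\frac12<r(t)<1$ on $[0,\Delta]$. Each step of Algorithm~\ref{alg:run} uses one gradient and one proximal mapping, through
\[
T(y,w,\eta):=\argmin_u\ \ip{\nabla f(y)}{u}+\psi(u)+\frac{\eta L}{2}\norm{u-w}^2.
\]

\begin{algorithm}[htbp]
\caption{One run}\label{alg:run}
\begin{algorithmic}[1]
\REQUIRE point $x\in\dom\psi$, prox-center $z$, regular data, integer $K>\lambda\Delta$.
\ENSURE $(x_K,z_K)$.
\STATE $\theta=\lambda\Delta/K$, \ $\eta=\theta\sqrt{r(0)}$;
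\STATE $y_0=(1-\eta)x+\eta z$, \ $z_0=T(y_0,z,\eta)$, \ $x_0=(1-\eta)x+\eta z_0$;
\FOR{$i=1,\dots,K$}
\STATE $t_i=i\Delta/K$, \ $r_i=r(t_i)$, \ $v_i=\theta\,\frac{B(t_i)}{C(t_i)}\,(x_{i-1}-z_{i-1})$;
\STATE $y_i=(1-\theta)x_{i-1}+\theta z_{i-1}+r_i\theta v_i$;
\STATE $z_i=T(y_i,\,z_{i-1}+v_i,\,r_i\theta)$;
\STATE $x_i=(1-\theta)x_{i-1}+\theta\bigl((1-r_i)z_{i-1}+r_iz_i\bigr)$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

With $r_i=1$ and $v_i=0$, this would be Nesterov's method in the form of Auslender and Teboulle \cite{AT}. Taking $r_i$ near $\frac12$ doubles the step in $z$, as in the optimized gradient method \cite{OGM} and its proximal versions \cite{OptISTA,POGM}. The term $v_i$ pulls the prox-center toward the current point.

\subsection{Prox-center updates}\label{sec:updates}

The speeds and weights of the runs are read from a single function. A \textit{profile} is a $C^1$ function $a:(-\infty,0]\to(0,1)$ such that $\lambda(t):=\dot a(t)/a(t)$ is positive, and is constant on $(-\infty,-\Theta]$ for some $\Theta\geq0$. Given $c>0$, the profile is \textit{$c$-admissible} if $\lambda(-\Theta)>c$ and
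\begin{equation}\label{eq:admissible}
4\int_{-\infty}^0e^{-ct}\lambda a^2\,dt\ >\ c\int_{-\infty}^0e^{-ct}\lambda^2a\,dt.
\end{equation}
Fix such a profile, and choose $\varrho\in(\frac12,1)$ so that \eqref{eq:admissible} still holds when its right-hand side is multiplied by $2\varrho$. For $\Delta>0$, put
\[
P=\lceil\Theta/\Delta\rceil+1,\qquad a_j=a(-j\Delta),\qquad\lambda_j=\Delta^{-1}\log(a_{j-1}/a_j).
\]
Then $\lambda_j=\lambda_P$ for all $j\geq P$. Define
\begin{gather*}
(A_j,B_j)=e^{cj\Delta}(a_j,a_j^2)\quad(0\leq j<P),\qquad(A_P,B_P)=\sum_{j\geq P}e^{cj\Delta}(a_j,a_j^2),\\
C_j=\varrho\lambda_j^2A_j,\qquad C_j^+=C_j+(e^{2\lambda_j\Delta}-1)B_j\qquad(1\leq j\leq P).
\end{gather*}
\textit{Run $j$} has speed $\lambda_j$, duration $\Delta$, and initial weights $(A_j,B_j,C_j)$.

\begin{lemma}\label{lem:Delta}
For all sufficiently small $\Delta$, the data of runs $1,\dots,P$ are regular and
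\begin{equation}\label{eq:Cgrowth}
\sum_{j=1}^PC_j^+\geq e^{c\Delta}\sum_{j=1}^PC_j.
\end{equation}
\end{lemma}

\begin{proof}
In run $j$ we have $B(t)/A(t)\leq e^{\lambda_j\Delta}a_j=a_{j-1}<1$. The $\lambda_j$ lie between two positive constants that do not depend on $\Delta$, so $r(t)=\varrho+O(\Delta)$ uniformly in $j$. This proves regularity. As $\Delta\to0$, convergence of Riemann sums gives
\[
\sum_j(C_j^+-C_j)\to2\int_{-\infty}^0e^{-ct}\lambda a^2\,dt,\qquad
(e^{c\Delta}-1)\sum_jC_j\to c\varrho\int_{-\infty}^0e^{-ct}\lambda^2a\,dt.
\]
The first limit is the larger by the choice of $\varrho$.
\end{proof}

We fix such a $\Delta$. All of these parameters depend only on $c$ and the profile. The constant $\mu$ enters Algorithm~\ref{alg:relay} only through the period $K$.

\begin{algorithm}[htbp]
\caption{\textsc{relay}}\label{alg:relay}
\begin{algorithmic}[1]
\REQUIRE starting point $x_{\rm in}$, constants $L$ and $\mu$, the parameters above, number of cycles $J$.
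\ENSURE prox-center $z$.
\STATE $K=\lceil\Delta\sqrt\kappa\,\rceil$;
\STATE set $x^1,\dots,x^P$ and $z$ to the result of $\lceil2K/\Delta\rceil$ steps of \textsc{fista} \cite{FISTA} from $x_{\rm in}$;
\FOR{$\ell=1,\dots,J$}
\STATE for $j=1,\dots,P$ in parallel, let $(\hat x^j,\hat z^j)$ be the output of run $j$ started at $(x^j,z)$;
\STATE $z=\sum_jC_j^+\hat z^j\big/\sum_jC_j^+$;
\STATE $x^{j-1}=\hat x^j$ for $j=2,\dots,P$, \ and \ $x^P=\hat x^P$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each cycle takes $K+1$ rounds of width $P$.

\section{Linear convergence and optimality}\label{sec:opt}

Both the best profile and the worst objective are built from the solution of \eqref{eq:LE}. We first collect the properties of that solution, then analyze \textsc{relay}, and finally prove the lower bound.

\subsection{The Lane--Emden equation}

Near $0$, the function $\vartheta$ is analytic and $\vartheta(y)=1-y^2/6+O(y^4)$ \cite{Chandra}. Put $W(t)=e^t\vartheta(e^t)$. Then \eqref{eq:LE} becomes
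\begin{equation}\label{eq:W}
\ddot W-\dot W+W^3=0,
\end{equation}
and the functions $\alpha=W^2$ and $\beta=\dot W/W$ satisfy
\begin{equation}\label{eq:system}
\dot\alpha=2\alpha\beta,\qquad\dot\beta=\beta(1-\beta)-\alpha.
\end{equation}

\begin{lemma}\label{lem:LE}
There is a finite $t_*$ with the following properties.
\begin{enumerate}[\upshape (i)]
\item On $(-\infty,t_*]$, the function $W$ is positive and $\beta$ decreases strictly from $1$ to $0$. Thus $\Lambda=2W_*$, where $W_*:=W(t_*)$.
\item On the same interval, $S:=1-2\beta(1-\beta)/\alpha$ is strictly increasing, and $S(-\infty)=\frac13$.
\item $1.35<W_*^2<1.4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) With $y=e^t$, we have $\alpha=y^2+O(y^4)$ and $\beta=1-y^2/3+O(y^4)$. Hence $S(-\infty)=\frac13$, and $\dot\beta<0$ for very negative $t$. As long as $\beta>0$, the quantity $\ddot\beta=(1-2\beta)\dot\beta-2\alpha\beta$ is negative at any zero of $\dot\beta$, so $\dot\beta$ stays negative.

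Suppose that $\beta$ stayed positive forever. It would decrease to a limit while $\alpha$ increases. If the limit is positive, then $\alpha\to\infty$; if it is zero, then $\beta(1-\beta)\to0$. In both cases $\limsup\dot\beta<0$, a contradiction. Let $t_*$ be the first zero of $\beta$.

(ii) By \eqref{eq:system}, $\dot S=1+S-4\beta S$. Equivalently, $e^{-t}W^4S$ has derivative $e^{-t}W^4$. Therefore
\[
S(t)=\int_0^\infty\exp\Bigl(\tau-4\int_{t-\tau}^t\beta\Bigr)\,d\tau,
\]
which is strictly increasing because $\beta$ is strictly decreasing.

(iii) Let $d=1-\beta$, let $h(d)=3-1.8d+h_2d^2+h_3d^3$, and put $G=\alpha-d\,h(d)$. Substituting into \eqref{eq:system} gives
\[
\dot G=-(h+dh'-2\beta)\,G-d^3q(d),
\]
where $d^2q(d)=(h+dh')(h-1+d)-2(1-d)h$, that is,
\[
q(d)=(7h_2-0.72)+(9h_3-4h_2)d+(3h_2^2-4.8h_3)d^2+7h_2h_3d^3+4h_3^2d^4.
\]
As $t\to-\infty$, we have $G\to0$ and $h+dh'-2\beta\to1$. By variation of constants, if $q$ has a constant sign on $(0,1)$, then $G(t_*)=W_*^2-h(1)$ has the opposite sign. For $(h_2,h_3)=(0.1,0.05)$, we have $q\leq-0.02+0.05d-0.165d^2<0$ and $h(1)=1.35$. For $(h_2,h_3)=(0.2,0)$, we have $q=(1-d)(0.68-0.12d)>0$ and $h(1)=1.4$.
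\end{proof}

Part (iii) gives $2.32<\Lambda<2.37$ and $(1+\sqrt2)/\Lambda<1.04$. The next lemma supplies the profiles for \textsc{relay}.

\begin{lemma}\label{lem:profiles}
For every $0<c<2/\Lambda$ there is a $c$-admissible profile. For $0<c<2/(1+\sqrt2)$ there is one with $\Theta=0$, and hence with $P=1$.
\end{lemma}

\begin{proof}
By \eqref{eq:W}, the derivative of $e^{-t}\dot W^2$ is $e^{-t}(\dot W^2-2W^3\dot W)$. Since $e^{-t}\dot W^2$ vanishes at $-\infty$ and at $t_*$,
\[
\int_{-\infty}^{t_*}e^{-t}\dot W^2\,dt=2\int_{-\infty}^{t_*}e^{-t}W^3\dot W\,dt.
\]
For $a(t)=W(t_*+ct)^2/W_*^2$, the ratio of the left-hand side of \eqref{eq:admissible} to the right-hand side is therefore $1/(cW_*)^2>1$.

Two small changes turn this function into a profile. First, replace $t_*$ in the numerator by a slightly smaller number, so that $a<1$ and $\lambda>0$. Second, replace $a$ on $(-\infty,-\Theta]$ by the exponential with the same value and derivative at $-\Theta$. As $\Theta\to\infty$, we have $\lambda(-\Theta)\to2c$ and $e^{c\Theta}a(-\Theta)\to0$. Both changes thus alter the integrals by arbitrarily small amounts, and \eqref{eq:admissible} persists.

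For the second claim, take $a(t)=a_0e^{\lambda t}$ with $\lambda=(1+1/\sqrt2)c$. Then \eqref{eq:admissible} reads $4a_0(\lambda-c)>c\lambda(2\lambda-c)$, that is, $c^2<4a_0/(1+\sqrt2)^2$. This holds when $a_0<1$ is close to $1$.
\end{proof}

For $c>2/\Lambda$, the same solution yields the function on which the lower bound rests.

\begin{lemma}\label{lem:chi}
Let $c>2/\Lambda$. There is a continuous function $\gamma:[0,1]\to(0,\infty)$ such that
\begin{equation}\label{eq:chi}
\chi(\sigma):=\max_{0\leq a\leq1}\ \{a(1+\sigma)+\gamma(a)\}
\end{equation}
is $C^1$ on $[0,\infty)$, and the functions $m=\chi-2\sigma\chi'$ and $\Gamma=\chi-(1+\sigma)\chi'$ satisfy the following.
\begin{enumerate}[\upshape (i)]
\item $m\leq2c^2$ and $\Gamma\geq\min\gamma>0$.
\item The set $\{\sigma:m(\sigma)>0\}$ is bounded, and $m^2\leq2c^2\Gamma$ on this set.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $cW_*>1$, there is a $t_1<t_*$ with $cW(t_1)=1$. Parametrize $[0,1]$ by $a=c^2\alpha(t)$, $-\infty\leq t\leq t_1$, and set $\gamma(a)=2c^2\beta(t)^2>0$. By \eqref{eq:system},
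\[
\gamma'(a)=2\dot\beta/\alpha=-1-S(t).
\]
By Lemma~\ref{lem:LE}(ii), $\gamma$ is strictly concave. The maximizer $a$ in \eqref{eq:chi} is therefore unique and continuous in $\sigma$, and $\chi'(\sigma)=a$. Thus $\Gamma=\gamma(a)$ and $m=a(1-\sigma)+\gamma(a)$.

Let $t$ be the parameter of the maximizer. Either $a=0$ or $\sigma\geq S(t)$, and in both cases
\[
m\leq a(1-S)+\gamma(a)=2c^2\beta(1-\beta)+2c^2\beta^2=2c^2\beta.
\]
This gives $m\leq2c^2$, and it gives $m^2\leq2c^2\Gamma$ whenever $m>0$. For large $\sigma$ we have $a=1$ and $m=1-\sigma+\gamma(1)<0$.
\end{proof}

\subsection{Linear convergence of RELAY}

We measure the progress of a run by
\[
V(x,z;A,B,C):=\frac{2A}{\mu}\bigl(\phi(x)-\phi(x^*)\bigr)-B\norm{x-x^*}^2+C\norm{z-x^*}^2.
\]
Energies with a negative distance term were used for the heavy ball method in \cite{ADR}. By \eqref{eq:QG}, the first two terms have a nonnegative sum when $B\leq A$.

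\begin{lemma}\label{lem:run}
Fix regular data, and suppose that $\kappa=K^2/\Delta^2$. As $K\to\infty$, Algorithm~\ref{alg:run} satisfies
\[
V\bigl(x_K,z_K;A(\Delta),B(\Delta),C(\Delta)\bigr)\leq\bigl(1+O(1/K)\bigr)\,V\bigl(x,z;A(0),B(0),C(0)\bigr),
\]
where the implied constant depends only on the data.
\end{lemma}

\begin{proof}
By scaling and translating, assume that $L=1$ and $x^*=0$. Moving the linear function $\ip{\nabla f(0)}{\cdot}$ from $f$ to $\psi$ does not change the iterates. So we may also assume that $f$ and $\psi$ are both nonnegative and vanish at $0$. Note that $\kappa\theta^2=\lambda^2$.

Let $g_i=\nabla f(y_i)$ and $p_i=y_i-g_i$. The optimality condition for $z_i$ says that $s_i:=p_i-x_i$ belongs to $\partial\psi(z_i)$. Put $F_i=f(y_i)-\frac12\norm{g_i}^2$. Smoothness gives $F_i\geq f(p_i)\geq0$ and $f(x_i)\leq F_i+\frac12\norm{s_i}^2$. The standard inequality
\[
f(y')\geq f(y)+\ip{\nabla f(y)}{y'-y}+\tfrac12\norm{\nabla f(y')-\nabla f(y)}^2,
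\]
applied with $y=y_i$ and with $y'=y_{i-1}$ or $y'=0$, gives
\begin{equation}\label{eq:coco}
F_i\leq F_{i-1}+\ip{g_i}{p_i-p_{i-1}},\qquad F_i\leq\ip{g_i}{p_i}.
\end{equation}
Define $\Psi_0=(1-\eta)\psi(x)+\eta\psi(z_0)$ and
\[
\Psi_i=(1-\theta)\Psi_{i-1}+\theta\bigl((1-r_i)\psi(z_{i-1})+r_i\psi(z_i)\bigr).
\]
Then $\Psi_i\geq\psi(x_i)$ and $\Psi_i\geq\frac\theta2\psi(z_i)$. With $t_0=0$ and $r_0=r(0)$, put
\begin{gather*}
G_i=F_i+\tfrac12\norm{s_i}^2+\Psi_i,\qquad H_i=G_i+r_i\theta^2\psi(z_i),\\
U_i=2\kappa A(t_i)H_i-B(t_i)\norm{x_i}^2+C(t_i)\norm{z_i}^2.
\end{gather*}
We have $H_i\geq\phi(x_i)$, so $2\kappa H_i\geq\norm{x_i}^2$ by \eqref{eq:QG}. Since the data are regular,
\begin{equation}\label{eq:coercive}
\kappa H_i+\norm{x_i}^2+\norm{z_i}^2=O(U_i).
\end{equation}
In the same way, $\kappa\phi(x)+\norm{x}^2+\norm{z}^2=O(V_0)$, where $V_0:=V(x,z;A(0),B(0),C(0))$.

\emph{The initial step.} Convexity gives $f(y_0)\leq(1-\eta)f(x)+\eta\ip{g_0}{z}$. Substituting $g_0=-s_0-\eta(z_0-z)$, we get
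\[
F_0+\tfrac12\norm{s_0}^2\leq(1-\eta)f(x)-\eta\ip{s_0}{z_0}+\tfrac{\eta^2}2\bigl(\norm{z}^2-\norm{z_0}^2\bigr).
\]
Now $\ip{s_0}{z_0}\geq\psi(z_0)$ and $\kappa A(0)\eta^2=C(0)$. Hence
\[
2\kappa A(0)G_0+C(0)\norm{z_0}^2\leq2\kappa A(0)\phi(x)+C(0)\norm{z}^2=O(V_0).
\]
Also $H_0\leq(1+2\theta)G_0$ and $\norm{x_0}^2\geq\norm{x}^2-O(\theta)(\norm{x}^2+\norm{z_0}^2)$. It follows that $U_0\leq(1+O(\theta))V_0$.

\emph{A step with $i\geq1$.} We drop the index $i$, and mark quantities with index $i-1$ by a superscript minus. Let
\[
d=z-z^-,\qquad w=z^-+rd,\qquad b=s-(1-\theta)s^-.
\]
Then $g=-s-r\theta(d-v)$ and $p-(1-\theta)p^-=\theta w+b$. Combining the two inequalities in \eqref{eq:coco} with weights $1-\theta$ and $\theta$ yields
\begin{equation}\label{eq:expand}
F-(1-\theta)F^-\leq\bigl[r\theta\ip{v}{b}-\ip{s}{b}\bigr]-\theta\bigl[\ip{s}{w}+r\ip{d}{b}\bigr]-r\theta^2\ip{d-v}{w}.
\end{equation}
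Since $2\ip{s}{b}=\norm{s}^2+\norm{b}^2-(1-\theta)^2\norm{s^-}^2$, the first bracket is at most
\[
-\tfrac12\norm{s}^2+\tfrac12(1-\theta)\norm{s^-}^2+\tfrac12r^2\theta^2\norm{v}^2.
\]
For the second bracket, use $\ip{s}{z}\geq\psi(z)$ and $\ip{s}{d}\geq\psi(z)-\psi(z^-)\geq\ip{s^-}{d}$. The bracket equals
\begin{multline*}
\ip{s}{z}+(2r-1)\ip{s}{d}-r(1-\theta)\ip{s^-}{d}\\
\geq(1-r)\psi(z^-)+r\psi(z)+r\theta\bigl(\psi(z)-\psi(z^-)\bigr).
\end{multline*}
Inserting both estimates into \eqref{eq:expand} gives
\[
H\leq(1-\theta)H^-+\bigl(r-(1-\theta)r^-\bigr)\theta^2\psi(z^-)-r\theta^2\ip{d-v}{w}+\tfrac12r^2\theta^2\norm{v}^2.
\]
The second term on the right is $O(\theta^2)H^-$, because $r-r^-=O(\theta)$ and $\theta\psi(z^-)\leq2H^-$. Moreover, $\norm{v}^2=O(\theta^2)U^-$ by \eqref{eq:coercive}. Multiply by $2\kappa A$, and use $\kappa Ar\theta^2=C$ and $(1-\theta)A\leq A^-$. We obtain
\begin{equation}\label{eq:step}
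2\kappa AH\leq2\kappa A^-H^--2C\ip{d}{w}+2\theta B\ip{x^--z^-}{w}+O(\theta^2)U^-.
\end{equation}
The inner products in \eqref{eq:step} satisfy
\begin{align*}
2\ip{d}{w}&=\norm{z}^2-\norm{z^-}^2+(2r-1)\norm{d}^2,\\
2\theta\ip{x^-}{w}&\leq\norm{x}^2-(1-2\theta)\norm{x^-}^2,\\
\ip{z^-}{w}&=\norm{z^-}^2+r\ip{z^-}{d},
\end{align*}
where the middle line follows from $x=x^-+\theta(w-x^-)$. As $2r-1$ is bounded away from zero,
\[
-2\theta Br\ip{z^-}{d}-(2r-1)C\norm{d}^2\leq O(\theta^2)\norm{z^-}^2.
\]
Therefore
\[
U\leq2\kappa A^-H^--(1-2\theta)B\norm{x^-}^2+(C-2\theta B)\norm{z^-}^2+O(\theta^2)U^-.
\]
By \eqref{eq:weights}, $(1-2\theta)B=B^-+O(\theta^2)$ and $C-2\theta B=C^-+O(\theta^2)$. Thus $U_i\leq(1+O(\theta^2))U_{i-1}$.

Since $\theta=O(1/K)$, the steps together give $U_K\leq(1+O(1/K))V_0$. The lemma follows from $\phi(x_K)\leq H_K$.
\end{proof}

\begin{theorem}\label{thm:upper}
Fix a $c$-admissible profile and the parameters of Section~\ref{sec:updates}, and let $0<c_1<c$. There are constants $\kappa_0$ and $D$ with the following property. For every problem \eqref{eq:problem}--\eqref{eq:QG} with $\kappa\geq\kappa_0$ and every $\varepsilon\in(0,1)$, Algorithm~\ref{alg:relay} reaches $\norm{z-x^*}\leq\varepsilon\norm{x_{\rm in}-x^*}$ within
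\[
\frac2{c_1}\sqrt\kappa\,\log\frac1\varepsilon+D\sqrt\kappa
\]
rounds of width $P$.
\end{theorem}

\begin{proof}
Replace $\mu$ by $L\Delta^2/K^2\leq\mu$, so that Lemma~\ref{lem:run} applies. At the start of a cycle, let
\[
\mathcal E=\sum_{j=1}^PV(x^j,z;A_j,B_j,C_j),
\]
and let $\mathcal E'$ be the same quantity after the cycle. Since $B_j\leq A_j$, we have $\mathcal E\geq(\sum_jC_j)\norm{z-x^*}^2$.

The final weights of run $j$ are
\begin{align*}
&\bigl(e^{c\Delta}A_{j-1},\ e^{c\Delta}B_{j-1},\ C_j^+\bigr)&&\text{if }j<P,\\
&\bigl(e^{c\Delta}(A_{P-1}+A_P),\ e^{c\Delta}(B_{P-1}+B_P),\ C_P^+\bigr)&&\text{if }j=P.
\end{align*}
Sum the final values of $V$ over the runs. The part with weights $e^{c\Delta}(A_0,B_0)$ is nonnegative by \eqref{eq:QG}, and we discard it. For $1\leq j\leq P$, the part with weights $e^{c\Delta}(A_j,B_j)$ is evaluated at the new point $x^j$. By convexity and \eqref{eq:Cgrowth}, the new prox-center satisfies
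\[
e^{c\Delta}\Bigl(\sum_jC_j\Bigr)\norm{z-x^*}^2\leq\sum_jC_j^+\norm{\hat z^j-x^*}^2.
\]
Lemma~\ref{lem:run} now gives $e^{c\Delta}\mathcal E'\leq(1+O(1/K))\mathcal E$. Since $K+1=\Delta\sqrt\kappa+O(1)$, it follows that
\[
\mathcal E'\leq e^{-c_1(K+1)/\sqrt\kappa}\,\mathcal E
\]
when $\kappa$ is large.

It remains to bound the initial value of $\mathcal E$. After $k$ steps, \textsc{fista} has objective error at most $2L\norm{x_{\rm in}-x^*}^2/(k+1)^2$ \cite[Theorem 4.4]{FISTA}. So the point computed in line 2 satisfies
\[
\norm{z-x^*}^2\leq\tfrac2\mu\bigl(\phi(z)-\phi(x^*)\bigr)\leq\norm{x_{\rm in}-x^*}^2.
\]
Thus $\mathcal E\leq\sum_j(A_j+C_j)\norm{x_{\rm in}-x^*}^2$ at the start, and the theorem follows.
\end{proof}

\subsection{Optimality of RELAY}

Following the classical plan for lower bounds \cite{NY}, we construct a function whose gradients reveal only one new coordinate per round. The difficulty is that \eqref{eq:QG} must hold everywhere, while the gradient of $\norm{x-x^*}^2$ reveals all of $x^*$. We hide this quadratic underneath a maximum of convex pieces built from $\chi$.

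Fix $c_1>c>2/\Lambda$, and let $\chi$ be the function of Lemma~\ref{lem:chi}. For large $\kappa$ and any $k\geq1$, put
\[
\nu=\frac1{\kappa-1},\qquad\eta=c_1\sqrt\nu,\qquad R_i^2=(1-\eta)^i.
\]
Let $\xi\in\R^{k+1}$ have coordinates $\xi_i=\sqrt\eta\,R_{i-1}$ for $i\leq k$, and $\xi_{k+1}=R_k$. Then $\sum_{j>i}\xi_j^2=R_i^2$ for $0\leq i\leq k$; in particular, $\norm{\xi}=1$. Let $E_i$ be the span of the first $i$ coordinate vectors, and let $\Pi_i$ be the orthogonal projection onto $E_i$. In this subsection, $x_i$ is the $i$-th coordinate of $x$. Define
\[
u_i(x)=1-\frac{x_i}{\xi_i},\qquad\sigma_i(x)=\frac{\norm{\Pi_i(x-\xi)}^2}{R_i^2},
\]
and, for $1\leq i\leq k$ and $0<u_i(x)\leq1$,
\[
h_i(x)=\frac\nu2R_{i-1}^2\,u_i(x)\,\chi\Bigl(\frac{\sigma_{i-1}(x)}{u_i(x)^2}\Bigr).
\]
Set $h_i(x)=0$ if $u_i(x)=\sigma_{i-1}(x)=0$, and $h_i(x)=+\infty$ in all remaining cases. By \eqref{eq:chi},
\[
u\,\chi(\sigma/u^2)=\max_{0\leq a\leq1}\ \{a\sigma/u+(a+\gamma(a))u\}.
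\]
Quadratic-over-linear functions are convex, so $h_i$ is closed and convex. It depends only on the first $i$ coordinates, and $h_i(\xi)=0$. Finally, let
\begin{equation}\label{eq:hard}
F(x)=\max\Bigl\{h_1(x),\dots,h_k(x),\ \frac\nu2\norm{x-\xi}^2\Bigr\},\qquad
f_0(y)=\min_x\Bigl\{F(x)+\frac12\norm{x-y}^2\Bigr\}.
\end{equation}
As a Moreau envelope, $f_0$ is convex and has a $1$-Lipschitz gradient, namely $\nabla f_0(y)=y-x$ for the minimizer $x$ in \eqref{eq:hard}. Moreover, $f_0(\xi)=0$ and
\[
f_0(y)\geq\frac{\nu}{2(1+\nu)}\norm{y-\xi}^2=\frac1{2\kappa}\norm{y-\xi}^2.
\]

\begin{lemma}\label{lem:chain}
There is a $\kappa_0$, depending only on $c$ and $c_1$, such that the following holds for $\kappa\geq\kappa_0$ and all $1\leq i\leq k$: if $y\in E_{i-1}$, then $\nabla f_0(y)\in E_i$.
\end{lemma}

\begin{proof}
Put $\ell_j(x)=\frac\nu2R_j^2\chi(\sigma_j(x))$ for $0\leq j\leq k$. If $x\in E_j$, then $R_j^2(1+\sigma_j(x))=\norm{x-\xi}^2$, and so
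\begin{equation}\label{eq:level}
\ell_j(x)=\frac\nu2\max_{0\leq a\leq1}\bigl\{a\norm{x-\xi}^2+\gamma(a)R_j^2\bigr\}.
\end{equation}
The right-hand side decreases with $j$ and is at least $\frac\nu2\norm{x-\xi}^2$. Also, $h_{j+1}=\ell_j$ on $E_j$ for $j<k$.

Let $F^{(i)}=\max\{h_1,\dots,h_i\}$, and let $x$ minimize $F^{(i)}(x)+\frac12\norm{x-y}^2$. Then $x\in E_i$. We claim that
\begin{equation}\label{eq:claim}
h_i(x)\geq\ell_i(x).
\end{equation}
Given the claim, \eqref{eq:level} shows that $F(x)=F^{(i)}(x)$. Since $F\geq F^{(i)}$ everywhere, $x$ is then also the minimizer in \eqref{eq:hard}, and $\nabla f_0(y)=y-x\in E_i$.

To prove \eqref{eq:claim}, write $u=u_i(x)\in[0,1]$. If $u=1$, then $x\in E_{i-1}$ and $h_i(x)=\ell_{i-1}(x)\geq\ell_i(x)$.

Suppose that $u<1$. Put $\tau=\sigma_{i-1}(x)/u^2$, with $\tau=0$ if $u=0$. Increase $u$ while keeping the other coordinates fixed. This leaves $h_1,\dots,h_{i-1}$ unchanged, changes $h_i$ at the rate $\frac\nu2R_{i-1}^2m(\tau)$, and decreases $\frac12\norm{x-y}^2$ at the rate $\xi_i^2(1-u)>0$. Because $x$ is a minimizer, $\xi_i^2(1-u)\leq\frac\nu2R_{i-1}^2m(\tau)$. By Lemma~\ref{lem:chi}(i), this gives
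\begin{equation}\label{eq:u}
0<1-u\leq\frac{\eta\,m(\tau)}{2c_1^2}\leq\eta.
\end{equation}
In particular, $u>0$ and $m(\tau)>0$, so $\tau$ lies in a bounded set that depends only on $c$. Now
\[
\sigma_i(x)=\frac{u^2(\tau+\eta)}{1-\eta}=\tau-2\tau(1-u)+\eta(1+\tau)+O(\eta^2).
\]
Since $\chi'$ is uniformly continuous on bounded sets,
\begin{align*}
\frac{h_i(x)-\ell_i(x)}{\frac\nu2R_{i-1}^2}
&=u\,\chi(\tau)-(1-\eta)\chi(\sigma_i(x))\\
&=\eta\,\Gamma(\tau)-(1-u)\,m(\tau)+o(\eta)\\
&\geq\eta\Bigl(1-\frac{c^2}{c_1^2}\Bigr)\min\gamma+o(\eta).
\end{align*}
The last line uses \eqref{eq:u} and Lemma~\ref{lem:chi}. The error term is uniform in $i$, $k$, and $y$, so the last expression is positive for large $\kappa$. This proves \eqref{eq:claim}.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $c_1>2/\Lambda$. There is a $\kappa_0$ such that the following holds whenever $\kappa\geq\kappa_0$, $k\geq1$, $P\geq1$, and $n\geq(P+1)(k+1)$. For every deterministic method of width $P$ that stops after $k$ rounds, there is a problem \eqref{eq:problem}--\eqref{eq:QG} on $\R^n$ with $\psi=0$ on which its output satisfies
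\[
\norm{\hat x-x^*}^2\geq\Bigl(1-\frac{c_1}{\sqrt{\kappa-1}}\Bigr)^k\norm{x_{\rm in}-x^*}^2>0.
\]
\end{theorem}

\begin{proof}
Assume that $L=1$ and $x_{\rm in}=0$, and fix $c$ between $2/\Lambda$ and $c_1$. For a matrix $Q\in\R^{n\times(k+1)}$ with orthonormal columns $q_1,\dots,q_{k+1}$, let
\[
f(y)=f_0(Q^\top y)+\tfrac12\norm{y-QQ^\top y}^2.
\]
This function is convex, has a $1$-Lipschitz gradient, and satisfies \eqref{eq:QG} with $\mu=1/\kappa$ and $x^*=Q\xi$.

We choose the columns while the method runs. Once the points of round $i$ are known, take $q_i$ orthogonal to $q_1,\dots,q_{i-1}$ and to all points of rounds $1,\dots,i$. A point $y$ of round $i$ will then have $Q^\top y\in E_{i-1}$, whatever the later columns are. By Lemma~\ref{lem:chain}, both $f(y)$ and
\[
\nabla f(y)=Q\nabla f_0(Q^\top y)+y-QQ^\top y
\]
are determined by $q_1,\dots,q_i$. So the round can be answered consistently with the final $Q$.

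At the end, take $q_{k+1}$ orthogonal to the earlier columns, to all queried points, and to $\hat x$. The bound on $n$ leaves room for all of these choices. Then $\norm{\hat x-x^*}\geq\xi_{k+1}=R_k$, while $\norm{x^*}=1$.
\end{proof}

Lemma~\ref{lem:profiles} and Theorems~\ref{thm:upper} and \ref{thm:lower} combine to give our main result.

\begin{corollary}\label{cor:main}
For every $\zeta>0$ there are constants $\kappa_0$, $P_0$, and $D$ such that, for all $\kappa\geq\kappa_0$ and $\varepsilon\in(0,1)$,
\begin{enumerate}[\upshape (i)]
\item $N_P(\kappa,\varepsilon)\geq(\Lambda-\zeta)\sqrt\kappa\log(1/\varepsilon)$ for every $P\geq1$;
\item $N_P(\kappa,\varepsilon)\leq(\Lambda+\zeta)\sqrt\kappa\log(1/\varepsilon)+D\sqrt\kappa$ for every $P\geq P_0$;
\item $N_1(\kappa,\varepsilon)\leq(1+\sqrt2+\zeta)\sqrt\kappa\log(1/\varepsilon)+D\sqrt\kappa$.
\end{enumerate}
\end{corollary}

Since (i) is proved with $\psi=0$, a constraint or a proximal term does not change the optimal constant for batched methods.

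\section{The LASSO problem}\label{sec:lasso}

Let $f(x)=\frac12\norm{Mx-b}^2$, let $\psi$ be the indicator of the ball $\norm{x}_1\leq\tau$, and let $L=\norm{M}^2$. Suppose that a solution $x^*$ has $\norm{x^*}_1=\tau$ and has a support $I$ of size at most $s$. Suppose also that the restricted isometry constant of $M$ satisfies $\delta_{2s}<1/\sqrt2$.

A standard argument (cf.\ \cite{ANW,RBA}) gives \eqref{eq:QG} on the whole ball. If $x$ is feasible, then $h=x-x^*$ lies in the cone $\norm{h_{I^c}}_1\leq\norm{h_I}_1$, and optimality of $x^*$ gives $f(x)-f(x^*)\geq\frac12\norm{Mh}^2$. Under the bound on $\delta_{2s}$, Cai and Zhang \cite[Theorem 1.1]{CZ} show that $1$-norm minimization recovers every vector with at most $s$ nonzero entries. Equivalently, no such cone contains a nonzero null vector of $M$. So \eqref{eq:QG} holds with $\mu>0$ equal to the minimum of $\norm{Mh}^2$ over the unit vectors of the cone.

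Given this $\mu$, or a lower bound for it, Theorem~\ref{thm:upper} applies from any starting point once $L/\mu\geq\kappa_0$. For $P=1$, a step costs one product with $M$, one with $M^\top$, and one projection onto the ball. In comparison with \cite{ParNes}, the hypothesis on $\delta_{2s}$ is stronger, but the convergence is global and no non-degeneracy is needed. Theorem~\ref{thm:lower} concerns general objectives, and it does not exclude faster methods that use the quadratic form of $f$.

\section{Other solution techniques}\label{sec:other}

Table~\ref{tab:constants} lists the constants in the guarantees discussed below.

\begin{table}[htbp]
\centering
\caption{Coefficient of $\sqrt\kappa\log(1/\varepsilon)$ in the number of rounds under \eqref{eq:QG}, for large $\kappa$. The entries for \textsc{relay} are limits over the choice of profile.}
\label{tab:constants}
\smallskip
\begin{tabular}{lll}
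\hline
Method & Width & Constant\\
\hline
Restarted Nesterov method \cite{ParNes,NNG} & $1$ & $2e\approx5.44$\\
Restarted optimized gradient method \cite{OGM}, $\psi=0$ & $1$ & $\sqrt2\,e\approx3.84$\\
Heavy ball method \cite{ADR} & $1$ & $2+\sqrt2\approx3.41$\\
\textsc{relay} & $1$ & $1+\sqrt2\approx2.41$\\
\textsc{relay} & $P_0$ & $\Lambda\approx2.34$\\
Lower bound for deterministic methods & any & $\Lambda\approx2.34$\\
\hline
\end{tabular}
\end{table}

\subsection{Restarted methods}

Suppose that $K$ steps of a method give objective error at most $\omega L\norm{x_{\rm in}-x^*}^2/K^2$. Optimizing the period as in \cite{ParNes} gives the constant $e\sqrt{2\omega}$. The first two rows of Table~\ref{tab:constants} correspond to $\omega=2$ and $\omega=1$.

Much of the later work addresses unknown $\mu$ or other growth exponents \cite{FQ,JTZ,OC,RA}, with optimality understood up to constant or logarithmic factors. Renegar and Grimmer \cite{RG} also run several communicating copies of a method in parallel. Their copies serve to avoid knowledge of the growth constants, whereas ours improve the rate when $\mu$ is known.

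\subsection{Exact rates for other classes}

For smooth convex functions, the optimized gradient method \cite{OGM} matches the lower bound of Drori \cite{Drori}. For smooth strongly convex functions, the method of \cite{ITEM} matches the lower bound of Drori and Taylor \cite{DT}, and the triple momentum method \cite{TMM} has the same linear rate. Pokutta and Stellato \cite{PS} determine the asymptotic rate of Nesterov's method itself on that class. Theorem~\ref{thm:lower} shares its resisting-oracle argument with \cite{Drori,DT,NY}. Its new ingredient is the objective \eqref{eq:hard}.

\section{Conclusions}

We have found the leading constant in the round complexity of deterministic first-order methods under quadratic growth around a unique minimizer. Part of the loss incurred by restarting, relative to the strongly convex rate, is unavoidable. The rest can be removed by averaging the prox-centers of several runs.

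The exact constant for width $1$ remains open within the interval $[\Lambda,1+\sqrt2]$. We have not treated randomized methods, and our upper bounds do not cover unknown $\mu$ or growth measured from a set of minimizers. The analysis is asymptotic in $\kappa$, and \textsc{relay} has not been tested numerically.

\end{document}
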